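# The Root-n Frontier for Sensitivity Analysis with a Smooth Probability of Being Confounded

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sensitivity model of Bonvini and Kennedy, a proportion $\epsilon$ of the units is confounded. We ask when a confidence limit can cover the average treatment effect while exceeding their bound by only $O(n^{-1/2})$. The answer depends on an unidentified function: the probability of being confounded given the covariates.

We consider a bounded outcome, a known propensity score, and one binary and $d$ continuous covariates with density bounded above and below. Suppose the probability of being confounded is $\gamma$-Hölder, the regression function in the bound is $\beta$-Hölder, and the margin exponent is $\alpha\in[0,1]$, with $\beta,\gamma>0$ known. Then such a limit exists if and only if $\gamma+\alpha\beta\ge d/2$. Below this frontier we find the optimal excess up to logarithms. Without a margin condition, and with smoothness $\beta\le1$ measured in $L_p$ for finite $p$, its exact order is $n^{-1/2}+(n\log^3n)^{-(\beta+\gamma)/(2\beta+d)}$. For $\epsilon\le0.1$, part of the root-$n$ region admits no root-$n$ estimator of either their bound or the sharp bound under the smoothness restriction.

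## 1 Introduction

A sensitivity analysis replaces the assumption of no unmeasured confounding by a weaker one, and reports bounds on the treatment effect. These bounds are often non-smooth functionals of regression functions. Inference on them can therefore require much stronger statistical assumptions than the primary analysis did.

Bonvini and Kennedy (2022) let a proportion $\epsilon$ of the units be arbitrarily confounded. Their bound involves the upper tail mean of a regression function $g$. They obtain root-$n$ inference under a margin condition and a sup-norm rate for estimating $g$. When $g(X)$ has a bounded density, that rate requires Hölder smoothness above $d/2$. They also suggest that covering the effect itself, as in Imbens and Manski (2004), could give more precise inference than covering the identified region. Duarte (2026) has since relaxed their independence restrictions for binary data, and Ma et al. (2026) study adaptive intervals in a version without covariates.

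Related tail means are studied by Kallus (2023), and margin conditions by Audibert and Tsybakov (2007). Without a margin condition, functionals such as the $L_1$ norm have rates governed by an effective sample size $n\log n$ (Lepski et al., 1999; Cai and Low, 2011; Han et al., 2020). For suprema over smooth test functions, Liang (2019) and Niles-Weed and Rigollet (2022) give estimation lower bounds close to the plug-in rate. These results concern the estimation of one functional.

In this paper we determine what is needed to cover the effect itself with a limit essentially no larger than Bonvini and Kennedy's. This requires a statistic that lies *between* two functionals, which can be easier than estimating either. When $g(X)$ has a bounded density, the root-$n$ frontier is $\beta+\gamma\ge d/2$. It has the form of the threshold for doubly robust functionals (Robins et al., 2009), although here one of the two functions is not identified. If that function is unrestricted, the smoothness requirement of Bonvini and Kennedy cannot be lowered below $d/2$, even with a known propensity score.

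Our lower bounds use the one-sided moment matching of Juditsky and Nemirovski (2002). The logarithmic factor behind $n\log^3n$ appears in the lower bound of Blanchard et al. (2018) for testing an orthant. Screening followed by unbiased polynomial estimation follows Cai and Low (2011), and adding a worst-case bias to a linear estimator follows the approach described by Armstrong and Kolesár (2018).

### 1.1 Motivation

Suppose some physicians consult an unrecorded test before choosing a treatment. The chance that they do so may differ sharply between two hospitals, while changing gradually with a patient's age or blood pressure.

The least favorable mechanism for Bonvini and Kennedy's bound confounds exactly the patients with $g(X)$ above a quantile. It follows every small fluctuation of $g$ around that quantile, including fluctuations that the sample cannot detect. A smooth mechanism can follow them only with small amplitude. We quantify how much this helps.

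## 2 The Sensitivity Model

We observe $n$ independent copies of $(X,A,Y)\sim\mathbb P$, where $A\in\{0,1\}$, $Y=Y^A$ and $Y^0,Y^1\in[0,1]$. The target is $\psi=\mathbb E(Y^1-Y^0)$. Write
$$\pi_a(x)=\mathbb P(A=a\mid X=x),\qquad \mu_a(x)=\mathbb E(Y\mid A=a,X=x),$$
$$\psi_0=\mathbb E(\mu_1-\mu_0),\qquad g=\pi_0(1-\mu_1)+\pi_1\mu_0.$$

**Assumption 1 ($X$-mixture model).** There is a latent $S\in\{0,1\}$ such that $S\perp(A,Y)\mid X$ and $A\perp Y^a\mid X,S=1$. The function $w(x)=\Pr(S=0\mid X=x)$ satisfies $\mathbb Ew\le\epsilon$, for a fixed $\epsilon\in(0,1)$.

**Assumption 2 (Design).** We have $\pi_0,\pi_1\ge t>0$. The covariate space $\{0,1\}\times[0,1]^d$ consists of two cubes, $\mathcal X_0$ and $\mathcal X_1$. The density of $X$ is unknown and lies in $[f_-,f_+]$, where $0<f_-\le\min(\epsilon,1-\epsilon)$ and $f_+\ge1$.

The next lemma is the starting point of Bonvini and Kennedy's analysis. All proofs are in the appendices.

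**Lemma 1.** Given $\mathbb P$ and $w$, the largest value of $\psi$ compatible with Assumption 1 is $\psi_0+\mathbb E(wg)$.

Maximizing over all $w$ gives their bound
$$\psi_u=\psi_0+\epsilon q+\mathbb E(g-q)_+,\tag{1}$$
where $q$ is any $(1-\epsilon)$-quantile of $g(X)$. Lower bounds on $\psi$ follow by replacing $Y$ with $1-Y$, so we discuss only upper bounds.

Call a function *$s$-Hölder* if, on each cube, its derivatives of orders $1,\dots,\lceil s\rceil-1$ are bounded by $L$, and those of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s+1-\lceil s\rceil$ and constant $L$. For $\gamma>0$, let $\mathcal W_\gamma$ be the $\gamma$-Hölder functions with values in $[0,1]$. Let $\mathcal W_0$ be all measurable functions with values in $[0,1]$.

**Assumption 3 (Smooth confounding).** $w\in\mathcal W_\gamma$.

The sharp bound then becomes
$$\psi_u^\gamma=\psi_0+\sup\{\mathbb E(wg):w\in\mathcal W_\gamma,\ \mathbb Ew\le\epsilon\}\le\psi_u.$$

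We consider two classes of observed laws. Both satisfy Assumption 2 with a given, known propensity score.

- In $\mathcal H(\beta,\alpha)$, with $\beta>0$ and $\alpha\in[0,1]$, the function $g$ is $\beta$-Hölder and some $(1-\epsilon)$-quantile $q$ satisfies
$$\mathbb P(|g-q|\le s)\le C_0s^\alpha\quad\text{for all }s>0.\tag{2}$$
This margin condition is vacuous when $\alpha=0$.
- In $\mathcal N(\beta,p)$, with $0<\beta\le1$ and $1\le p<\infty$, we have $\|g(\cdot+y)-g\|_p\le L|y|^\beta$ for every shift $y$. The Lebesgue norm is taken on each cube, where both terms are defined. No margin condition is imposed.

Fix $\eta\in(0,1/2)$. The *optimal excess* $\mathcal E_n(\mathcal P,\gamma)$ is the infimum of those $r\ge0$ for which some statistic $U$ satisfies
$$\Pr(\psi\le U)\ge1-\eta\qquad\text{and}\qquad\Pr(U\le\psi_u+r)\ge1-\eta$$
whenever $\mathbb P\in\mathcal P$ and Assumptions 1 and 3 hold.

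Throughout, $n$ is sufficiently large and all other parameters are fixed. The constant $C_0\ge1$ is assumed to exceed a threshold depending on the remaining parameters. Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $n$ or the law.

## 3 Estimation & Inference

### 3.1 Proposed Confidence Limits

Our upper bounds also allow an estimated propensity score. It suffices to have functions $\hat\pi_a\in[t,1-t]$ and $\hat\mu_a\in[0,1]$, fixed independently of the sample, with $\hat\pi_0+\hat\pi_1=1$ and
$$\|\hat\pi_1-\pi_1\|_2\max_a\|\hat\mu_a-\mu_a\|_2\le n^{-1/2}.\tag{3}$$
If the propensity score is known, take $\hat\pi_a=\pi_a$ and $\hat\mu_a=0$.

Let $\hat\psi_0$ be the augmented inverse probability weighted estimator. Following Bonvini and Kennedy, put
$$G=\frac{\hat\pi_{1-A}}{\hat\pi_A}(1-2A)(Y-\hat\mu_A)+A\hat\mu_0+(1-A)(1-\hat\mu_1).$$
Then $G$ is bounded and $\mathbb E(G\mid X)=g+e$, where $e=(\hat\pi_1-\pi_1)\sum_a(\mu_a-\hat\mu_a)/\hat\pi_a$. By (3), $\mathbb E|e|\lesssim n^{-1/2}$ and $\hat\psi_0-\psi_0=O_{\mathbb P}(n^{-1/2})$.

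A cube of *level $j$* is a dyadic cube of side $2^{-j}$. Let $\Pi_j$ be projection in $L_2(\mathbb P_n)$ onto the functions that are polynomials of degree at most $\ell=\lceil\max(\beta,\gamma)\rceil$ on each level-$j$ cube. Choose $h=2^{-J}\asymp n^{-1/(2\beta+d)}$, and let $C_\beta h^\beta$ bound the Taylor remainder of a $\beta$-Hölder function on a level-$J$ cube. For a large constant $M$, our first limit is
$$U_1=\hat\psi_0+\sup_{\substack{w\in\mathcal W_\gamma\\ \mathbb P_nw\le\epsilon+M/\sqrt n}}\Big\{\mathbb P_n(G\,\Pi_Jw)+C_\beta h^\beta\,\mathbb P_n|w-\Pi_Jw|\Big\}+\frac M{\sqrt n}.\tag{4}$$

The supremum may overfit. However, a smooth $w$ can oscillate only by leaving $0$ and $1$. Doing so lowers $\mathbb E(wg)$ below its unrestricted maximum, unless $g$ is close to $q$. This loss absorbs most of the overfitting.

Our second limit, $U_2$, is defined in Appendix C. It decomposes the distance of $w$ from a coarse indicator into nonnegative pieces. Fine pieces have small heights, so their contributions may be overestimated by a large factor. Accepting that multiplicative error reduces the additive error.

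Both limits use the smoothness and design constants. Neither uses $\alpha$ or $C_0$.

### 3.2 Establishing the Root-n Frontier

**Theorem 1.** Let $\beta,\gamma>0$, $\alpha\in[0,1]$ and $r_n=n^{-\{\gamma+(1+\alpha)\beta\}/(2\beta+d)}$. Then
$$n^{-1/2}+\frac{r_n}{(\log n)^{2(d+\gamma+1)}}\ \lesssim\ \mathcal E_n\{\mathcal H(\beta,\alpha),\gamma\}\ \lesssim\ n^{-1/2}+r_n.$$
In particular, the optimal excess is $O(n^{-1/2})$ if and only if $\gamma+\alpha\beta\ge d/2$.

The lower bound also holds for $\gamma=0$. It remains true if $g(X)$ must be absolutely continuous and satisfy (2) at every real $q$.

The last statement places the hard laws within the margin assumption of Bonvini and Kennedy. Taking $\gamma=0$ and $\alpha=1$ shows that no method extends their root-$n$ conclusion uniformly to $\beta<d/2$.

*Remark 1.* The hard laws give $\mathcal X_1$ probability exactly $\epsilon$, so that the least favorable indicator can belong to $\mathcal W_\gamma$. This is why the binary covariate matters. We do not claim the lower bound for $\alpha>0$ on a single cube, where $w$ cannot jump.

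*Remark 2.* Not every regularity assumption on $w$ helps. Replace Assumption 3 by the requirement that $w$ be the indicator of a region whose perimeter inside the cubes is at most $L$. If $d\ge3$ and $\alpha\beta<d/2$, the optimal excess still exceeds $n^{-1/2}$ by a power of $n$ (Appendix D.2).

### 3.3 The Exact Rate without a Margin Condition

**Theorem 2.** For $0<\beta\le1$, $1\le p<\infty$ and every $\gamma>0$,
$$\mathcal E_n\{\mathcal N(\beta,p),\gamma\}\asymp n^{-1/2}+(n\log^3n)^{-(\beta+\gamma)/(2\beta+d)}.$$

There is no logarithmic loss at $\gamma=d/2$. At that value, level $j$ contributes $j^{-3/2}n^{-1/2}$ to the excess of $U_2$, and these contributions are summable.

### 3.4 Estimation of the Sharp Bounds

**Theorem 3.** Let $\epsilon\le1/10$ and $0<\gamma<d/2$. Then
$$\inf_{\hat\psi}\sup_{\mathbb P\in\mathcal P}\mathbb E|\hat\psi-\psi_u^\gamma|\ \gtrsim\ \begin{cases}(n\log n)^{-(\beta+\gamma)/(2\beta+d)},&\mathcal P=\mathcal N(\beta,p),\\ n^{-(\beta+\gamma)/(2\beta+d)}/\log n,&\mathcal P=\mathcal H(\beta,\alpha).\end{cases}$$

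**Corollary 1.** Let $\epsilon\le1/10$ and $\max(\gamma,\alpha\beta)<d/2\le\gamma+\alpha\beta$. Over $\mathcal H(\beta,\alpha)$, the optimal excess has order $n^{-1/2}$. The minimax risks for $\psi_u$ and for $\psi_u^\gamma$ are both larger by a power of $n$.

Indeed, by Markov's inequality, an estimator of $\psi_u$ with risk $r$ gives a limit with excess $2r/\eta$ that is valid for $\gamma=0$. The corollary therefore follows from Theorems 1 and 3.

## 4 Illustrations

Take $d=4$ and $\epsilon=0.05$, with $g$ and $w$ Lipschitz and $\alpha=1$. Up to logarithms, neither sharp bound can be estimated faster than $n^{-1/3}$. Nevertheless, $U_1$ covers $\psi$ and exceeds $\psi_u$ by at most $O(n^{-1/2})$.

Now drop the margin condition and measure the smoothness of $g$ in $L_2$. The optimal excess becomes $(n\log^3n)^{-1/3}$. Every estimator of $\psi_u^\gamma$ has worst-case error at least of order $(n\log n)^{-1/3}$.

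Finally, take $d=2$ with $w$ Lipschitz. Root-$n$ excess is attainable for every $\beta>0$, without a margin condition.

## 5 Discussion

An assumption about who is confounded affects the statistical difficulty of a sensitivity analysis as well as its identified region. With margin exponent one, a derivative of the unidentified function $w$ moves the root-$n$ frontier exactly as far as a derivative of $g$. Like $\epsilon$, the smoothness of $w$ cannot be checked from the data.

Several problems remain. Below the frontier, Theorem 1 leaves a logarithmic gap. We have not treated unknown smoothness, optimal constants or efficient computation. We also do not know the frontier when the propensity score is too rough for (3).

## Appendix A: Proof of Lemma 1

Given $X$ and $S=1$, the mean effect is $\mu_1-\mu_0$. Given $X$ and $S=0$, it is at most $\pi_1\mu_1+\pi_0(1-\mu_0)=\mu_1-\mu_0+g$. Averaging gives the bound.

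To attain it, draw $S$ independently of $(A,Y)$ given $X$. If $S=1$, draw the missing potential outcome independently from the observed conditional law of the other arm. If $S=0$, set a missing $Y^1$ to one and a missing $Y^0$ to zero. ∎

## Appendix B: Proof of the Upper Bound in Theorem 1

All $O_{\mathbb P}$ statements are uniform over the model. Put $\sigma_j=(2^{jd}/n)^{1/2}$. Choose a constant $k_0$ with two properties:

- Every $w\in\mathcal W_\gamma$ oscillates by at most $1/8$ on each level-$k_0$ cube.
- Every polynomial $P$ of degree at most $\ell$ on a level-$j$ cube $Q$ satisfies $|P|\ge\sup_Q|P|/2$ on some subcube of level $j+k_0$.

The second is possible because, after rescaling $Q$, the gradient of $P$ is bounded by $C\sup_Q|P|$.

By Chernoff's inequality, with probability tending to one, $\mathbb P_n(Q)\asymp|Q|$ for all cubes of level at most $J+k_0$. We work on this event. Write $\operatorname{av}_Q$ for the sample average within $Q$. The second property gives $\sup_QP^2\le C\operatorname{av}_QP^2$. Since $\operatorname{av}_Q(\Pi_jv)^2=\operatorname{av}_Q(v\,\Pi_jv)$, it follows that
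$$\sup_Q|\Pi_jv|\le C\operatorname{av}_Q|v|.\tag{5}$$

**Lemma 2.** Let $w\in\mathcal W_\gamma$ and $u=\min(w,1-w)$. On every cube $Q$ of level $j\le J$,
$$\operatorname{av}_Q|w-\Pi_jw|\le C\operatorname{av}_Q\min(u,2^{-j\gamma}).$$

*Proof.* By (5), it suffices to prove this with some polynomial in place of $\Pi_jw$. Put $b=2^{-j\gamma}$ and $s=\sup_Qu$. Let $P$ be a Taylor polynomial with $|w-P|\le C_1b$ on $Q$.

If $s>1/4$, then $u\ge1/8$ on a subcube of level $j+k_0$. Thus $\operatorname{av}_Q\min(u,b)\gtrsim b$, and $P$ works.

If $s\le1/4$, continuity and symmetry let us assume $u=w$ throughout $Q$. When $s\le(3C_1+2)b$, the zero polynomial works. Otherwise $w\ge(s-C_1b)/2-C_1b\ge b$ on a subcube of level $j+k_0$, and $P$ works again. ∎

*Coverage.* Write $G=g+e+\xi$. Then
$$\mathbb P_n(G\,\Pi_Jw)=\mathbb P_n(gw)-\mathbb P_n\{g(w-\Pi_Jw)\}+\mathbb P_n(e\,\Pi_Jw)+\mathbb P_n(\xi\,\Pi_Jw).\tag{6}$$
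By orthogonality, we may subtract Taylor polynomials from $g$ in the second term. Its absolute value is therefore at most the penalty in (4). By (5), the third term is $O_{\mathbb P}(n^{-1/2})$ uniformly in $w$.

For the true $w$, the last term has conditional mean zero and variance $O(1/n)$. Also, $\mathbb P_n(gw)$ and $\mathbb P_nw$ are within $O_{\mathbb P}(n^{-1/2})$ of their means. Lemma 1 gives coverage for large $M$.

*Excess.* Pointwise, $w(g-q)\le(g-q)_+-u|g-q|$. Hence, uniformly over the $w$ allowed in (4),
$$\mathbb P_n(gw)\le\psi_u-\psi_0-\mathbb P_n(u|g-q|)+O_{\mathbb P}(n^{-1/2}).\tag{7}$$
Because the projections are nested,
$$\mathbb P_n(\xi\,\Pi_Jw)=\mathbb P_n(w\,\Pi_0\xi)+\sum_{j<J}\mathbb P_n\{(w-\Pi_jw)\Pi_{j+1}\xi\}.\tag{8}$$
The first term is uniformly $O_{\mathbb P}(n^{-1/2})$.

For $j<J$, let $\Xi_j(x)$ be the supremum of $|\Pi_{j+1}\xi|$ over the level-$j$ cube containing $x$. In a local orthonormal basis, the coefficients of $\Pi_{j+1}\xi$ are averages of order $n2^{-jd}$ bounded, conditionally independent, centered variables. Thus $\mathbb E(\Xi_j^4\mid X_1,\dots,X_n)\lesssim\sigma_j^4$. Set $\Xi_J=h^\beta\asymp\sigma_J$.

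By Lemma 2, the sum in (8) plus twice the penalty is at most
$$C\sum_{j\le J}\mathbb P_n\{\min(u,2^{-j\gamma})\,\Xi_j\}.$$
Distribute the negative term in (7) over the levels with weights $\lambda_j=(J+1-j)^{-2}/2$, whose sum is below one. This gives
$$U_1-\psi_u\le O_{\mathbb P}(n^{-1/2})+\sum_{j\le J}2^{-j\gamma}\,\mathbb P_n(C\Xi_j-\lambda_j|g-q|)_+.$$

Now use $(x-y)_+\le\min(x,x^4/y^3)$. Condition (2) implies $\mathbb E\min\{1,(s/|g-q|)^3\}\lesssim s^\alpha$, by summing over dyadic ranges of $|g-q|$. The expectation of the last sum on our event is therefore at most
$$Cn^{-(1+\alpha)/2}\sum_{j\le J}2^{j\{(1+\alpha)d/2-\gamma\}}\lambda_j^{-\alpha}.$$
If $\gamma<(1+\alpha)d/2$, this is $O(r_n)$. Otherwise it is $O(n^{-1/2})$, except when $\alpha=0$ and $\gamma=d/2$.

That last case follows from Appendix C, because $\mathcal H(\beta,0)\subset\mathcal N(\min(\beta,1),1)$ after enlarging $L$. ∎

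## Appendix C: Proof of the Upper Bound in Theorem 2

Here $h=2^{-J}\asymp(n\log^3n)^{-1/(2\beta+d)}$ and $\tilde g=g+e$. Note that $\sigma_j\le n^{-c}$ for all $j\le J$.

### C.1 A nonnegative decomposition

Let $j_0\ge1$ be a large constant. For a union $B$ of level-$j_0$ cubes and any $q\in[0,1]$, define
$$f=(1-2\cdot1_B)(\tilde g-q),\qquad D=\mathbb Ef_+.$$
With $u=|w-1_B|$, we have
$$\mathbb E\{w(\tilde g-q)\}=\mathbb E\{1_B(\tilde g-q)\}+\mathbb E(uf),\qquad \mathbb E(\tilde g-q)_+=\mathbb E\{1_B(\tilde g-q)\}+D.\tag{9}$$

Let $\mathcal C$ be the VC class of subsets $\{P_1>0,P_2>0\}$ of $[0,1]^d$, where the polynomials have degree at most $\ell$. Write $V_Q$ for the rescaled copy of a set $V$ inside a cube $Q$, and put
$$D_j=\sum_{Q\text{ of level }j}\ \sup_{V\in\mathcal C}\mathbb E(f1_{V_Q})\le D.$$

Given $w$, let $B$ consist of the level-$j_0$ cubes on which $\sup w>1/2$. For large $j_0$, we have $u\le2/3$. Subtracting a sufficiently large multiple of $2^{-j\gamma}$ from the level-$j$ Taylor polynomials of $u$ gives piecewise polynomials $P_j$, increasing in $j\ge j_0$, with $P_j\le u\le P_j+C2^{-j\gamma}$.

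Put $u_j=(P_j)_+$. Then $0\le u_j-u_{j-1}\le C2^{-j\gamma}$, and for $s>0$,
$$\{u_j-u_{j-1}>s\}=\{P_j>s,\ P_j-P_{j-1}>s\}.$$
On each level-$j$ cube this is a copy of a set in $\mathcal C$. Integrating over $s$ gives $\mathbb E\{(u_j-u_{j-1})f\}\le C2^{-j\gamma}D_j$. Similarly, $\mathbb E(u_{j_0}f)\le2D_{j_0}/3$.

The remainder satisfies $\mathbb E\{(u-u_J)f\}\le Ch^\gamma D$. Since $\mathcal C$ contains the whole cube and the empty set, $D-D_J$ is at most the $L_1(\mathbb P)$ distance from $\tilde g$ to its means on level-$J$ cubes. That distance is $O(h^\beta+n^{-1/2})$. Hence
$$\mathbb E(uf)\le\sum_{j=j_0}^Jb_jD_j+C(h^{\beta+\gamma}+n^{-1/2}),\tag{10}$$
where $b_{j_0}=2/3$ and $b_j=C2^{-j\gamma}$ for $j>j_0$, with $C$ independent of $j_0$.

Put $\Lambda_{j_0}=1$ and $\Lambda_j=2^{j\gamma/2}$ for $j>j_0$. Fix $j_0$ large enough that $\sum_jb_j\Lambda_j\le1$.

### C.2 One set in each cube

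**Lemma 3.** Let $j\le J$ exceed a large constant. Let $V\subset[0,1]^d$ have volume $|V|\ge j^{-10}$, and let $H\ge1$. For level-$j$ cubes, put $a_Q=\mathbb E(f\mid X\in V_Q)$. There are a number $\rho_V\asymp j^{-3/2}\sigma_j|V|^{-1/2}$ and statistics $\hat A_V(B,q)$ such that, with probability at least $1-C2^{-jd/2}$, for all $B$ and $q$,
$$2^{-jd}\sum_Q(a_Q-37H^2\rho_V)_+\ \le\ \hat A_V\ \le\ Ce^{-H}\rho_V+2^{j\gamma/4}\,2^{-jd}\sum_Q(a_Q)_+.$$

*Proof.* Set
$$m=\lfloor f_-n|V|2^{-jd}/4\rfloor,\qquad\tau=C_1\sqrt{j/m},\qquad K=\lfloor c_1j\rfloor,\qquad\rho=\rho_V=2\tau/K^2,$$
with $C_1$ large and $c_1$ small. Since $m\ge n^c$, every $V_Q$ contains at least $2m$ observations, except with probability at most $2^{-jd}$. Condition on which observations fall in each $V_Q$, and take two batches of size $m$ from each. By Hoeffding's inequality, all first-batch means of $G$ are within $\tau/2$ of their expectations, except with probability at most $2^{-jd}$. Condition on such first batches.

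Consider the cubes outside $B$. Round $q$ up to $q'\in\rho\mathbb Z$ and let $a=\mathbb E(G\mid X\in V_Q)-q'$. Then $a_Q-\rho\le a\le a_Q$. Cubes inside $B$ are treated in the same way, with signs reversed and $q$ rounded down.

With $T_K$ the Chebyshev polynomial, define
$$P(a)=e^{-H}\rho\,\{1+T_K(1+a/(2\tau))\}.$$
We have $|T_K|\le1$ on $[0,1]$. On $[1,2]$, it is convex and at most $4^K$. Also $T_K(1+x)\ge e^{K\sqrt x}/2$ for $0\le x\le1$, and $e^{y-H}/2\ge y^2$ for $y\ge6H$. Therefore, for $|a|\le2\tau$,
$$(a-36H^2\rho)_+\le P(a)\le2e^{-H}\rho+4^Ka_+.\tag{11}$$

Let $\bar a$ be the first-batch estimate of $a$. Put $R_Q=0$ if $\bar a<-\tau$, and $R_Q=2\bar a$ if $\bar a>\tau$. Otherwise let $R_Q$ be the U-statistic from the second batch that is unbiased for $P(a)$. In all three cases, the conditional mean of $R_Q$ lies between the outer expressions in (11).

In the third case, $R_Q=\sum_kP^{(k)}(a)W_k/k!$, where $W_k$ averages the products of $k$ distinct centered observations. For $k\ge1$ the $W_k$ are orthogonal, with variance at most $C^k/\binom mk\le(Ck/m)^k$. Since $|T_K(z)|\le7^K$ for complex $|z|\le3$, Cauchy's estimate gives
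$$|P^{(k)}(a)|/k!\le2e^{-H}\rho\,7^K(2\tau)^{-k}.$$
For large $C_1$, it follows that $\operatorname{var}(R_Q)\le4e^{-2H}\rho^249^K$.

Each cube is in the third case for at most $K^2+1$ grid values $q'$. Apply Chebyshev's inequality at each grid value and sum. The probability that $2^{-jd}\sum_{Q\not\subset B}R_Q$ ever differs from its conditional mean by more than $e^{-H}\rho$ is at most $CK^249^K2^{-jd}$. The same holds inside $B$, and there are boundedly many sets $B$.

For small $c_1$, this probability is at most $C2^{-jd/2}$, and $4^K\le2^{j\gamma/4}$. Take $\hat A_V=2^{-jd}\sum_QR_Q+2e^{-H}\rho$. ∎

### C.3 All sets in each cube

**Lemma 4.** There are statistics $\hat D_j(B,q)$ such that, with probability at least $1-\eta/2$, for all $B$, $q$ and $j_0\le j\le J$,
$$D_j\le\hat D_j\le\Lambda_jD+Cj^{-3/2}\sigma_j.$$

*Proof.* Let $j_1$ be a large constant. For $j\le j_1$, use the empirical version of $D_j$ plus $Cn^{-1/2}$. The VC inequality gives the claim with probability at least $1-\eta/4$.

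Now let $j>j_1$, and take a nonempty $V=\{P_1>0,P_2>0\}$, with both polynomials scaled to have supremum norm one. Let $s_k=2^{-k\ell}$, and choose $P_i^k$ within $s_k$ of $P_i$ from a fixed net of size at most $e^{Ck}$. The sets
$$V^0=\emptyset,\qquad V^k=\{P_1^k>3s_k,\ P_2^k>3s_k\}$$
are increasing subsets of $V$. A polynomial of degree at most $\ell$ and supremum norm one satisfies $|\{|P|\le s\}|\le Cs^{1/\ell}$ (Carbery and Wright, 2001). Thus $|V\setminus V^k|\le C2^{-k}$. Stop at $k_j=O(\log j)$, when this is at most $j^{-10}$.

Let $\mathcal V_k$ contain the possible increments $V^k\setminus V^{k-1}$ of volume greater than $j^{-10}$. It has at most $e^{C_2k}$ members for some $C_2\ge1$, each of volume at most $C2^{-k}$. Let $\mathcal R$ contain all differences of two members of $\mathcal C$ that have volume at most $j^{-10}$. Then
$$D_j\le\sum_{k\le k_j}\sum_Q\max_{V\in\mathcal V_k}\{\mathbb E(f1_{V_Q})\}_++(k_j+1)\sum_Q\sup_{V\in\mathcal R}\mathbb E(f1_{V_Q}).\tag{12}$$

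Apply Lemma 3 to each $V\in\mathcal V_k$, with $H=C_2k$. The $k$th term of the first sum is at most the statistic
$$C\max_{V\in\mathcal V_k}|V|H^2\rho_V+f_+\sum_{V\in\mathcal V_k}|V|\hat A_V.$$
This statistic is in turn at most $Ck^22^{-k/2}j^{-3/2}\sigma_j+Ce^{C_2k}2^{j\gamma/4}D$. The sum over $k$ is at most $Cj^{-3/2}\sigma_j+j^C2^{j\gamma/4}D$.

The last term of (12) is at most $(k_j+1)D$. Estimate it by its empirical version. For a uniformly bounded VC class with second moments at most $s^2\le1$, the expected supremum of $|\mathbb P_n-\mathbb P|$ is at most
$$C\{s\sqrt{\log(2/s)/n}+\log(2/s)/n\}$$
(Chernozhukov et al., 2014, Corollary 5.1). Apply this in each cube to $G1_{V_Q}$ and $1_{V_Q}$, with $s^2\asymp2^{-jd}j^{-10}$. The total error, maximized over $B$ and $q$, has expectation at most $Cj^{-7/2}\sigma_j$. It exceeds $j^{-3/2}\sigma_j$ with probability at most $Cj^{-2}$.

Let $\hat D_j$ be the sum of these statistics, plus $j^{-3/2}\sigma_j$. For large $j_1$, the total coefficient of $D$ is at most $\Lambda_j$. The failure probability $\sum_{j>j_1}(Cj^{-2}+j^C2^{-jd/2})$ is then at most $\eta/4$. ∎

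### C.4 The confidence limit

For a large constant $M$, define
$$U_2=\hat\psi_0+\inf_{q\in[0,1]}\max_B\Big[\epsilon q+\mathbb P_n\{1_B(G-q)\}+\sum_{j=j_0}^Jb_j\hat D_j(B,q)\Big]+M(n^{-1/2}+h^{\beta+\gamma}).$$
For every $q\ge0$ we have $\mathbb E(w\tilde g)\le\epsilon q+\mathbb E\{w(\tilde g-q)\}$. Coverage follows from (9), (10) and Lemmas 1 and 4.

For the excess, take $q$ as in (1). Use $\sum_jb_j\Lambda_j\le1$ and the second identity in (9), which holds for every $B$. With probability at least $1-\eta$,
$$U_2-\psi_u\lesssim n^{-1/2}+h^{\beta+\gamma}+n^{-1/2}\sum_{j=1}^Jj^{-3/2}2^{j(d/2-\gamma)}.$$
The sum is bounded if $\gamma\ge d/2$. Otherwise it has the order of its last term, whose contribution is $h^\gamma(nh^d\log^3n)^{-1/2}\asymp h^{\beta+\gamma}$. ∎

## Appendix D: Proofs of the Lower Bounds

### D.1 Common tools

Take $Y$ binary and $\mu_0=1-\mu_1$. For any propensity score, we then have $g=\mu_0$ and $\psi_0=1-2\mathbb Eg$. Given $X$, the variable $W=1(Y\ne A)$ is Bernoulli with mean $g(X)$ and is independent of $A$. Except in D.4, the covariate density is $\epsilon$ on $\mathcal X_1$ and $1-\epsilon$ on $\mathcal X_0$. We write $z$ for the continuous coordinates.

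For the $n^{-1/2}$ terms, take $g=1/2+cz_1$ on $\mathcal X_1$ and $g=1/2-cz_1$ on $\mathcal X_0$. Compare it with $g-c'/\sqrt n$. Under both laws, $w=1_{\mathcal X_1}$ attains $\psi_u$. The two bounds differ by $(2-\epsilon)c'/\sqrt n$, and the Kullback–Leibler divergence between the samples is $O(c'^2)$. For small $c'$, their total variation distance is below $1-2\eta$, which gives $\mathcal E_n\gtrsim n^{-1/2}$.

For the other terms, let $K=\lceil2\log n\rceil$ and $\kappa=K^{-2}$.

**Lemma 5.** For each fixed integer $k\ge1$, there is a signed measure $\omega$ on $[-1,0]$ such that $\int P\,d\omega=P(\kappa)$ for all polynomials of degree at most $K$, and
$$\int(1+|\theta|/\kappa)^k\,d|\omega|\le C_k.$$

*Proof.* Let $\Gamma_s(z)=|\zeta+\sqrt{\zeta^2-1}|\ge1$, where $\zeta=1+2z/s$. Its logarithm is harmonic off $[-s,0]$ and equals $\log|z|+O(1)$ at infinity. Put $\Omega=\Gamma_1^{K-k}\Gamma_\kappa^k$. The maximum principle applied to $\log(|P|/\Omega)$ gives
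$$|P(\kappa)|\le\Omega(\kappa)\max_{[-1,0]}|P|/\Omega.$$
Here $\Omega(\kappa)\le e^26^k$, and $\Omega(\theta)\ge2^{-k}(1+|\theta|/\kappa)^k$ on $[-1,0]$. The Hahn–Banach and Riesz theorems supply $\omega$. ∎

Take $k\ge2$, and also $k\ge p$ when working with $\mathcal N(\beta,p)$. The probability measures
$$\nu_0=\omega_+/\|\omega_+\|,\qquad\nu_1=(\delta_\kappa+\omega_-)/\|\omega_+\|\tag{13}$$
share their first $K$ moments. The first is supported on $[-1,0]$, while $\nu_1(\{\kappa\})\ge c$. Both have $k$th absolute moment $O(\kappa^k)$.

**Lemma 6.** Let $g_\theta=g_0+\Delta\sum_{i\le N}\theta_i\phi_i$, where $g_0\in[1/4,3/4]$, $\Delta\le1/16$ and $N\le h^{-d}\le n$. Suppose the $\phi_i\in[0,1]$ have disjoint supports of volume $O(h^d)$. Draw the $\theta_i$ independently from either of two priors on $[-2,2]$ that share their first $K$ moments.

If $nh^d\Delta^2\le cK$ for a small enough $c$, the total variation distance between the two sample mixtures tends to zero. Moreover, $\psi_0$ has the same mean under both priors, and standard deviation $O(\sqrt{\log n/n})$.

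*Proof.* Relative to $g_0$, the likelihood ratio from the $i$th support is $\prod_{l\le n}(1+\theta_i\zeta_l)$, where
$$\zeta_l=\frac{\Delta\phi_i(X_l)\{W_l-g_0(X_l)\}}{g_0(X_l)\{1-g_0(X_l)\}}.$$
The elementary symmetric polynomials in the $\zeta_l$ are orthogonal. Thus the squared $L_2$ distance between the two averaged likelihood ratios is at most
$$4\sum_{r>K}\frac{(Cnh^d\Delta^2)^r}{r!}\lesssim e^{-2K}.$$
Given the covariates, different supports are independent under each mixture. The total variation distance is therefore $O(Ne^{-K})=o(1)$.

Finally, $\psi_0$ is affine in $\theta$, with variance $O(N\Delta^2h^{2d})$. ∎

We use Lemma 6 as follows. Let $s_n\gg\sqrt{\log n/n}$, and let $v_n$ be deterministic. Suppose that, with prior probability tending to one, the laws belong to the model and satisfy
$$\psi_u-\psi_0=v_n\ \text{ under }\nu_0,\qquad\psi_u^\gamma-\psi_0\ge v_n+s_n\ \text{ under }\nu_1.\tag{14}$$
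A valid limit with excess $s_n/2$ would distinguish the mixtures with both error probabilities at most $\eta+o(1)$. This is impossible, so $\mathcal E_n\ge s_n/2$.

### D.2 Theorem 1 and Remark 2

We may assume $\gamma+\alpha\beta<d/2$. For a small constant $c_1$, put
$$h=n^{-1/(2\beta+d)},\qquad\Delta=c_1h^\beta,\qquad I=\lfloor h^{\alpha\beta/d-1}/4\rfloor,\qquad R=2Ih.$$
Let $F$ be the Beta$(m,m)$ distribution function, where $m=\max(\beta,1)$. Define
$$a(y)=\begin{cases}\Delta F\{\operatorname{dist}(y,2h\mathbb Z)/h\},&0\le y\le R,\\ c_1F\{(y-R)/(1-R)\},&R<y\le1,\end{cases}\qquad b(z)=\sum_{l=1}^da(z_l).$$
Set $g_0=1/2+b$ on $\mathcal X_1$ and $g_0=1/2-b$ on $\mathcal X_0$.

The function $b$ has $N=(I-1)^d$ zeros in $(0,R)^d$, and $Nh^d\asymp h^{\alpha\beta}$. Fix a smooth $\chi$ with values in $[0,1]$ and $|\chi'|\le5$, equal to one on $[0,1/4]$ and zero on $[1/2,\infty)$. Let $\phi_i=\chi(b/\Delta)/10$ on the cube of side $2h$ in $\mathcal X_0$ centered at the $i$th zero, and let $\phi_i=0$ elsewhere. Use the priors (13). Lemma 6 applies.

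*Smoothness.* The derivatives of $F$ of positive integer order below $m$ vanish at both endpoints. The pieces of $a$ therefore join into a $\beta$-Hölder function with constant $O(c_1)$. The same bound holds for the perturbations. Thus every $g_\theta$ is $\beta$-Hölder when $c_1$ is small.

*Margin.* If $T$ is uniform on $[0,1]$, the density of $F(T)$ is monotone on each half of $[0,1]$ and is at most $C\{y(1-y)\}^{1/m-1}$. Split its Fourier integral at distance $1/|x|$ from the endpoints and integrate by parts. This shows that its characteristic function satisfies $|\varphi(x)|\le C(1+|x|)^{-1/m}$.

Unless $d=m=\alpha=1$, we have $d/m>\alpha$, and hence
$$\mathcal I(s):=s\int_{|x|\le1/s}|\varphi(x)|^d\,dx\lesssim s^\alpha.$$
Esseen's inequality states that any random variable $V$ satisfies
$$\sup_q\Pr(|V-q|\le s)\le Cs\int_{|x|\le1/s}|\mathbb Ee^{ixV}|\,dx.$$
For uniform $z$, the characteristic function of $b(z)$ is $\{R\varphi(\Delta x)+(1-R)\varphi(c_1x)\}^d$. Therefore
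$$\sup_q\mathbb P(|g_0-q|\le s)\lesssim R^d\mathcal I(s/\Delta)+\mathcal I(s/c_1)\lesssim s^\alpha.$$

On a perturbed cube, $g_\theta=1/2-\Delta\{r-\theta_i\chi(r)/10\}$, where $r=b/\Delta$ has characteristic function $\varphi^d$. The expression in braces has derivative between $1/2$ and $3/2$. These cubes therefore contribute at most $CR^d\mathcal I(2s/\Delta)\lesssim s^\alpha$.

When $d=m=\alpha=1$, the variable $F(T)$ is uniform, and both bounds follow directly from the densities. In every case, $g_\theta(X)$ is absolutely continuous and satisfies (2) at all $q$.

*Separation.* Under $\nu_0$, we have $g_\theta\ge1/2$ on $\mathcal X_1$ and $g_\theta\le1/2$ on $\mathcal X_0$. Thus $\psi_u-\psi_0=\mathbb E(g_01_{\mathcal X_1})=:v_n$.

Under $\nu_1$, with probability tending to one, at least $cN$ coefficients equal $\kappa$. On a cube of side $c\kappa h$ around each corresponding zero, $b\le\Delta\kappa/40$. There,
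$$g_\theta(0,z)\ge\tfrac12+\tfrac{3}{40}\Delta\kappa,\qquad g_\theta(1,z)\le\tfrac12+\tfrac1{40}\Delta\kappa.$$
Let $v$ be a sum of nonnegative smooth bumps of height $c(\kappa h)^\gamma$ on these small cubes, and take
$$w(0,z)=\epsilon v(z),\qquad w(1,z)=1-(1-\epsilon)v(z).\tag{15}$$
Then $w\in\mathcal W_\gamma$, $\mathbb Ew=\epsilon$ and
$$\mathbb E(wg_\theta)-v_n\gtrsim N(\kappa h)^{d+\gamma}\Delta\kappa\asymp r_n\kappa^{d+\gamma+1}.$$
This establishes (14) and proves the lower bound, including when $\gamma=0$. ∎

For Remark 2, use the same laws and select $\lfloor c\min\{N,(\kappa h)^{1-d}\}\rfloor$ of the small cubes. Starting from the region $\mathcal X_1$, remove a subcube at each selected location and add one of equal probability in $\mathcal X_0$. Their sides can be taken of order $\kappa h$, with total perimeter at most $L$. The gain is at least $c\Delta\kappa\min(\kappa^dh^{\alpha\beta},\kappa h)$. This exceeds $n^{-1/2}$ by a power of $n$ when $\max(1,\alpha\beta)<d/2$.

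### D.3 Theorem 2

We may assume $\gamma<d/2$. Take $g_0=1/2$ and
$$h=2^{-J}\asymp(n\log^3n)^{-1/(2\beta+d)},\qquad\Delta=c_1h^\beta/\kappa.$$
Let the $\phi_i$ be copies of a fixed nonnegative smooth bump in the $N=h^{-d}$ level-$J$ cubes of $\mathcal X_0$. Use the priors (13). Since $nh^d\Delta^2\lesssim c_1^2K$, Lemma 6 applies.

For every shift $y$,
$$\|g_\theta(\cdot+y)-g_\theta\|_p\le C\Delta\min(1,|y|/h)\Big(N^{-1}\sum_i|\theta_i|^p\Big)^{1/p}.\tag{16}$$
The variables $|\theta_i/\kappa|^p$ have bounded means and are bounded by a power of $\log n$. By Chebyshev's inequality, the last factor in (16) is $O(\kappa)$ with probability tending to one. The laws then belong to $\mathcal N(\beta,p)$ for small $c_1$.

Under $\nu_0$, we have $\psi_u-\psi_0=\epsilon/2$. Under $\nu_1$, use (15) with $v=ch^\gamma\sum_{i:\theta_i=\kappa}\phi_i$. With probability tending to one, the gain is at least $ch^\gamma\Delta\kappa\asymp h^{\beta+\gamma}$. This establishes (14). ∎

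### D.4 Theorem 3

As in Niles-Weed and Rigollet (2022), we use priors whose sizes differ by a large constant factor.

*Priors.* Fix a small $\lambda\in(0,1)$ and put $y_0=\lambda^2\kappa$. Let $\omega'$ be the image of $\omega$ under $\theta\mapsto y_0+\kappa-\theta$, and define
$$\omega''=\delta_0+\int(\delta_y-\delta_0)\frac{y_0}{y}\,d\omega'(y).$$
Integration against $\omega'$ evaluates polynomials of degree at most $K$ at $y_0$. Applying this to $\{P(y)-P(0)\}/y$ shows that integration against $\omega''$ does too.

Normalize $\omega''_+$ and $\delta_{y_0}+\omega''_-$ as in (13), and set $\theta=\pm\sqrt y$ with a fair random sign. This gives symmetric priors $\nu_0,\nu_1$ on $[-2,2]$ that share their first $K$ moments. Since $y_0/y\le\lambda^2$ on the support of $\omega'$, for $1\le r\le k$ we have
$$\mathbb E_{\nu_0}|\theta|^r\le C\lambda^2K^{-r},\qquad\mathbb E_{\nu_1}|\theta|^r\le CK^{-r},\qquad\nu_1(|\theta|=\lambda/K)\ge c.$$
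The constants do not depend on $\lambda$.

*Laws.* Give each cube density $1/2$. On $\mathcal X_0$, let $g=1/2+f$, where $f=\Delta\sum_i\theta_i\phi_i$ uses the bumps of D.3 with $h=2^{-J}$.

- For $\mathcal N(\beta,p)$, take $h\asymp(n\log n)^{-1/(2\beta+d)}$ and $\Delta=c_1Kh^\beta$.
- For $\mathcal H(\beta,\alpha)$, take $h\asymp n^{-1/(2\beta+d)}$ and $\Delta=c_1h^\beta$.

On $\mathcal X_1$, let $g=1/2+c_2\{\sin(2\pi k_1z_1)-1/2\}$. Here $k_1$ is a large fixed integer and $c_2$ is then chosen small.

Lemma 6 applies. The required smoothness holds with probability tending to one, by (16) in the first case and directly in the second. The $(1-\epsilon)$-quantile is $1/2+c_2\{\cos(2\pi\epsilon)-1/2\}$. Since $0<\epsilon\le1/10$, it is a regular value of the sinusoid and is bounded away from the values of $g$ on $\mathcal X_0$. Hence (2) holds.

*Separation.* Let $w^*$ maximize $\mathbb E\{w(g-1/2)1_{\mathcal X_1}\}$ over the compact class $\mathcal W_\gamma$, and let $v^*\ge0$ be the maximum. Since $|\int w\sin(2\pi k_1z_1)\,dz|\le Ck_1^{-\min(\gamma,1)}$, nonnegativity of $v^*$ forces $\mathbb E(w^*1_{\mathcal X_1})\le\epsilon/2$ for large $k_1$.

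Put $s_n=h^\gamma\Delta/K$, which exceeds $n^{-1/2}$ by a power of $n$. Under $\nu_1$, use $w^*$ on $\mathcal X_1$. On $\mathcal X_0$, use $w_0+ch^\gamma\sum_i\operatorname{sgn}(\theta_i)\phi_i$, with the constant $w_0$ chosen so that $\mathbb Ew=\epsilon$. This function belongs to $\mathcal W_\gamma$. As $\int f=o_{\mathbb P}(s_n)$, with probability tending to one,
$$\psi_u^\gamma-\psi_0\ge\epsilon/2+v^*+c\lambda s_n.\tag{17}$$

Under $\nu_0$, we use the inequality $\psi_u^\gamma-\psi_0\le\epsilon/2+v^*+\sup_{w\in\mathcal W_\gamma}\int wf$. Let $\bar\Pi_j$ be the Lebesgue analogue of $\Pi_j$. Expanding as in (8) gives
$$\sup_w\int wf\le C\sum_{j\le J}2^{-j\gamma}\|\bar\Pi_jf\|_1+Ch^\gamma\|f\|_1.$$
The first-moment bound gives $\mathbb E\|\bar\Pi_jf\|_1\lesssim\mathbb E\|f\|_1\lesssim\lambda^2\Delta/K$. Independence and the second-moment bound give $\mathbb E\|\bar\Pi_jf\|_1\lesssim\lambda2^{-(J-j)d/2}\Delta/K$. Hence
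$$\mathbb E\sup_w\int wf\le Cs_n\sum_{i\ge0}2^{i\gamma}\min(\lambda^2,\lambda2^{-id/2})\le C\lambda^{2-2\gamma/d}s_n.$$

The exponent of $\lambda$ exceeds one. For small fixed $\lambda$, Markov's inequality shows that the supremum is at most half the gain in (17), with probability at least $0.9$. The fluctuation of $\psi_0$ is $o_{\mathbb P}(s_n)$. Thus, with prior probabilities at least $0.9-o(1)$, the values of $\psi_u^\gamma$ under the two priors lie in half-lines separated by a constant multiple of $s_n$. Since the sample mixtures are asymptotically indistinguishable, every estimator has worst-case risk at least $cs_n$. This gives both stated rates. ∎
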